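# Backtesting expectile-based expected shortfall: Impossibility, reweighting and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Expectile-based expected shortfall (XES) averages expectiles, each of which can be backtested. We ask whether the average can be backtested too, possibly with finitely many auxiliary forecasts. Over distributions with finite variance, XES is not a function of any finite-dimensional report that is identifiable, or that is continuous under mixing and elicitable. A small change of weight removes the obstruction. Averaging the expectiles at levels $s<\tau<1/2$ with weight $(1-2s)^{-2}$ gives a coherent risk measure that has a closed form and is identifiable together with the mean and one expectile. When the mean is known, it is jointly elicitable with that expectile. We then determine the smallest report dimension for every mixture of expectiles with levels in $(0,1/2]$. Finally, for known mean and $\tau\le1/6$, one-sided backtests of XES with $k$ continuous auxiliary forecasts have optimal relative resolution of exact order $\tau k^{-4}$.

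**Keywords:** Backtesting; Elicitation complexity; Expectile-based expected shortfall; Identification function; Scoring function.

## 1 Introduction

A risk forecast is useful to a regulator or a manager only if it can be checked against realized returns. Identification functions serve to test forecasts, and consistent scores serve to rank them (Nolde and Ziegel, 2017). Expectile-based value-at-risk (EVaR) admits both, and it is the only law-invariant coherent risk measure that is elicitable (Bellini and Bignozzi, 2015; Ziegel, 2016). Expected shortfall (ES) is not elicitable, but it becomes so when the value-at-risk is reported with it (Fissler and Ziegel, 2016).

Daouia et al. (2020) introduced XES by replacing the quantiles in ES with expectiles. Drapeau and Tadese (2019) studied its dual representation, and Cascos and Tarsia (2026) used related integrals to measure inequality. Ma, Peng and Zhang (2026) forecast conditional EVaR, XES and densities by filtered historical simulation. Their empirical study ranks the EVaR and density forecasts by scores, whereas the XES forecasts are compared only through their standard errors. This raises the question studied here: can XES forecasts be scored or tested at all?

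The closest general theory is that of elicitation complexity. Frongillo and Kash (2021) bound the report dimension of Bayes risks, and they treat finite mixtures of ES and strictly concave entropies. Jia (2026) treats central moments. Fissler and Hoga (2024) introduce lexicographic scores, and Wang, Wang and Ziegel (2022) construct one-sided backtests from e-values. We know of no earlier result of these kinds for XES. One difficulty is that a mixture of expectiles is in general neither convex nor concave in the distribution, so the bounds for Bayes risks do not apply to it directly.

Our first contribution is a negative answer for XES. No finite list of identifiable auxiliary statistics, or of continuous elicitable ones, determines it. This remains true when the conditional mean is known to be zero, as in the empirical model of Ma et al. (2026).

Our second contribution is a remedy. Reweighting the level $s$ by $(1-2s)^{-2}$ changes the distance between XES and the mean by a fraction of at most $2\tau$. The resulting measure has counterparts of the minimization formula of Rockafellar and Uryasev (2002) and, for known mean, of the scale-free ES loss of Patton et al. (2019).

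Our third contribution consists of two sharp extensions. The first gives the exact report dimension of every mixture of expectiles with levels in $(0,1/2]$, and shows that the weight above is essentially the only one that works. The second gives the best resolution at which XES itself can be tested, for known mean and $\tau\le1/6$.

Section 2 presents the impossibility result and the reweighted measure. Section 3 contains the two extensions, Section 4 gives a short illustration, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Expectile mixtures and reports

Let $\mathcal P$ be the class of nondegenerate laws on $\mathbb R$ with finite variance, and let $\mathcal P_0$ be the subclass with mean zero. In forecasting, $F\in\mathcal P$ is the conditional law of the next return $Y$. Write $m=m(F)$ for its mean. Its $\tau$-th expectile, or EVaR, is the solution $\mu_\tau=\mu_\tau(F)$ of
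$$\tau\operatorname E(Y-\mu_\tau)_+=(1-\tau)\operatorname E(\mu_\tau-Y)_+ .$$
For a probability measure $\nu$ on $(0,1/2]$, define
$$\rho_\nu(F)=\int\mu_s(F)\,\nu(ds)\in[-\infty,\infty).$$
Each $-\mu_s$ with $s\le1/2$ is coherent (Bellini et al., 2014), and hence so is $-\rho_\nu$. The uniform measure on $(0,\tau)$ gives $\operatorname{XES}_\tau=\tau^{-1}\int_0^\tau\mu_s\,ds$.

A *report* is a map $T$ from $\mathcal P$, or from $\mathcal P_0$, to $\mathbb R^k$. It is *elicitable* if, for some score $L$, the value $T(F)$ is always the unique minimizer of $t\mapsto\operatorname E_FL(t,Y)$. We use the following conditions.

**(C1)** For any $F_1,\dots,F_n$ in the class, $p\mapsto T(\sum_ip_iF_i)$ is continuous on the simplex.

**(C2)** The level sets of $T$ are convex.

**(C3)** $T$ is *identifiable*: there is an $\mathbb R^k$-valued function $V(t,y)$, integrable in $y$, such that $\operatorname E_FV(t,Y)=0$ if and only if $t=T(F)$.

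Condition (C2) follows from (C3), and also from elicitability by a scalar or lexicographic score. A restriction such as (C1) or (C3) is unavoidable, since otherwise one real number could encode the whole law (Frongillo and Kash, 2021).

The *complexity* of a functional $\rho$ is the least $k$ such that $\rho$ is a function of a $k$-dimensional report satisfying either (C3), or (C1) and (C2). It is infinite if there is no such $k$.

For $\tau<1/2$, we reparametrize the level by
$$\lambda=\frac{\tau}{1-2\tau},\qquad \tau=\omega(\lambda):=\frac{\lambda}{1+2\lambda}.$$
Put $d_\lambda=m-\mu_\tau$, $D=(m-Y)_+$ and
$$r_F(z)=\frac{\operatorname E(D-z)_+}{z},\qquad z>0 .$$
The function $r_F$ is continuous, falls from $\infty$ to $0$, and is strictly decreasing while positive. The expectile equation is equivalent to $r_F(d_\lambda)=\lambda$. This is a form of the known representations of expectiles through a transformed distribution (Jones, 1994) and through the Omega ratio (Bellini et al., 2018).

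Let $\tilde\nu$ be the image of $\nu|_{(0,1/2)}$ under $\tau\mapsto\lambda$, and let $W_\nu(l)=\tilde\nu((0,l])$. Since $z\le d_l$ if and only if $l\le r_F(z)$, Fubini's theorem gives
$$m-\rho_\nu(F)=\int d_l\,\tilde\nu(dl)=\int_0^\infty W_\nu(r_F(z))\,dz. \tag{1}$$
In particular,
$$\tau\,(m-\operatorname{XES}_\tau)=\int_0^\infty\min\{\omega(r_F(z)),\tau\}\,dz. \tag{2}$$
Among laws with a common mean, $r_F$ is affine in $F$. The curvature of $W_\nu$ will therefore decide what can be backtested.

### 2.2 An impossibility result for XES

On $\mathcal P_0$, write $R=-\operatorname{XES}_\tau>0$.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $0<\tau\le1/6$ and $k\ge1$, and let $T:\mathcal P_0\to\mathbb R^k$ satisfy (C1). Then there are $F_+,F_-\in\mathcal P_0$ such that*
$$T(F_+)=T(F_-),\qquad R(F_+)=R(F_-)=:v,\qquad R\Big(\frac{F_++F_-}{2}\Big)\ge\Big(1+\frac{c\,\tau}{k^4}\Big)v .$$

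To interpret the theorem, consider two forecasters. For the first, a fair coin selects $F_+$ or $F_-$ each day, and she sees the coin in advance. Her correct report is the constant $(T(F_+),v)$. The second faces independent draws from $(F_++F_-)/2$ and submits the same constant, so he understates the risk.

The two records of reports and returns have the same law. Suppose a test rejects correct forecasters with probability at most $\alpha$, whatever their information. Then it rejects the second forecaster with probability at most $\alpha$, at every sample size.

### 2.3 A reweighted XES

The obstruction comes from the curvature of $\omega$ in (2). It disappears if we average uniformly in $\lambda$. For $0<\tau<1/2$, define
$$\operatorname{RXES}_\tau(F)=\frac1\lambda\int_0^\tau\frac{\mu_s(F)}{(1-2s)^2}\,ds .$$
The weights integrate to one, so $-\operatorname{RXES}_\tau$ is coherent. For $z>0$ and $\Delta=(a-y)_+$, let
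$$S_\lambda(z,a,y)=\lambda z+\Delta\log^+(\Delta/z)-(\Delta-z)_+\ \ge 0 .$$

**Theorem 2.** *Let $0<\tau<1/2$ and $\lambda=\tau/(1-2\tau)$.*

*(i) For $F\in\mathcal P$,*
$$m-\operatorname{RXES}_\tau=\frac1\lambda\operatorname E\big[D\log^+(D/d_\lambda)\big]=\frac1\lambda\min_{z>0}\operatorname ES_\lambda(z,m,Y),$$
*and the unique minimizer is $z=d_\lambda$.*

*(ii) On $\mathcal P$, the report $(m,\,d_\lambda,\,m-\operatorname{RXES}_\tau)$ is identified by*
$$V(a,z,v;y)=\big(y-a,\ \ (a-y-z)_+-\lambda z,\ \ S_\lambda(z,a,y)-\lambda v\big).$$

*(iii) On $\mathcal P_0$, the report $(-\mu_\tau,-\operatorname{RXES}_\tau)$ is elicited by*
$$L(z,v;y)=\frac{S_\lambda(z,0,y)}{\lambda v}+\log v,\qquad z,v>0 .$$

*(iv) For $F\in\mathcal P$,*
$$(1-2\tau)(m-\operatorname{XES}_\tau)\le m-\operatorname{RXES}_\tau\le m-\operatorname{XES}_\tau .$$

Thus RXES is related to EVaR as ES is related to value-at-risk. Differences of the score $L$ do not depend on the unit of measurement. When the mean is unknown, the pair $\big((y-a)^2,\,L(z,v;y-a)\big)$ is a strictly consistent lexicographic score for the report in (ii).

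### 2.4 Practical implementation

Consider the zero-mean model $Y_t=\sigma(X_t,\beta)e_t$, which includes the GARCH model fitted by Ma et al. (2026). By Theorem 2(i), the filtered historical simulation forecast of RXES needs no integration over levels.

**Algorithm 1.** *Forecasting and evaluating RXES.*

1. Fit $\hat\beta$ to $n$ past returns. From the residuals $\hat e_i$ and their mean $\bar e$, form $\hat D_i=(\bar e-\hat e_i)_+$.
2. Solve $n^{-1}\sum_i(\hat D_i-\hat d)_+=\lambda\hat d$, and set $\hat v=(n\lambda)^{-1}\sum_i\hat D_i\log^+(\hat D_i/\hat d)$.
3. Report $z_t=\sigma(X_t,\hat\beta)\hat d$ and $v_t=\sigma(X_t,\hat\beta)\hat v$.
4. Rank competing forecasts by the average of $L(z_t,v_t;Y_t)$.
5. Fix $\kappa\in(0,1)$ and put $\mathcal E_t=S_\lambda(z_t,0,Y_t)/(\lambda v_t)$. Reject the forecasts once $\prod_{u\le t}(1-\kappa+\kappa\mathcal E_u)\ge1/\alpha$.

Step 5 is the betting scheme of Wang et al. (2022), applied to a new statistic. If the reports equal their true conditional values, the product is a nonnegative martingale with mean one. By Ville's inequality, the probability of ever rejecting is then at most $\alpha$. If $v_t$ is too small, then $\mathcal E_t$ has conditional mean above one, whatever $z_t$ is reported.

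## 3 The Expectile Curve and Two Extensions

### 3.1 The complexity of every expectile mixture

Call $\nu$ *piecewise linear* if $W_\nu$ is affine on each interval of a finite partition of $(0,\infty)$, with jumps allowed. Equivalently, $\nu$ consists of finitely many atoms and a density
$$\frac{g(s)}{(1-2s)^2},$$
where $g$ is a step function with finitely many steps that vanishes near $1/2$. In this case there is a unique representation
$$\tilde\nu=\sum_{j=1}^K\Big(w_j\delta_{\lambda_j}+\gamma_j\operatorname{Leb}|_{(0,\lambda_j)}\Big),\qquad 0<\lambda_1<\dots<\lambda_K, \tag{3}$$
with $w_j\ge0$, $\gamma_j\in\mathbb R$ and $(w_j,\gamma_j)\ne(0,0)$. The number $K$ counts the levels in $(0,1/2)$ at which $\nu$ has an atom or $g$ has a jump.

**Theorem 3.** *Let $\nu$ be a probability measure on $(0,1/2]$.*

*(i) If $\nu$ is not piecewise linear, then $\rho_\nu$ has infinite complexity on $\mathcal P$ and on $\mathcal P_0$.*

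*(ii) If $\nu$ is piecewise linear with a nonzero density, then the complexity is $K+2$ on $\mathcal P$ and $K+1$ on $\mathcal P_0$.*

*(iii) If $\nu$ has finite support, then the complexity is the number of its atoms on $\mathcal P$, and $K$ on $\mathcal P_0$.*

*In (ii) and (iii), the minimum is attained by a report satisfying (C1)–(C3). On $\mathcal P_0$, that report is also elicitable.*

Part (i) applies to $\operatorname{XES}_\tau$ for every $\tau\in(0,1/2]$. By part (ii), the measures $\operatorname{RXES}_\tau$ are the only mixtures with atomless $\nu$ whose complexity on $\mathcal P$ is at most three.

**Remark 1.** Part (i) does not depend on irregular distributions. Its proof uses only small, smooth, compactly supported perturbations of one density. This density can be normal or Student, provided that $\rho_\nu$ is finite there.

### 3.2 Approximate backtests of XES

Theorem 1 leaves room for tests that detect all understatements above some margin. An *$\varepsilon$-backtest of dimension $k$* consists of a report $T:\mathcal P_0\to\mathbb R^k$ satisfying (C1) and a function $\mathcal E(t,v,y)\ge0$, defined for $t\in T(\mathcal P_0)$ and $v>0$. For all $F\in\mathcal P_0$, they must satisfy
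$$\operatorname E_F\mathcal E(T(F),R(F),Y)\le1,\qquad \operatorname E_F\mathcal E(t,v,Y)>1\ \text{ whenever }R(F)>(1+\varepsilon)v. \tag{4}$$
The case $\varepsilon=0$ is a backtest e-statistic in the sense of Wang et al. (2022). Let $\varepsilon_k(\tau)$ be the infimum of the attainable $\varepsilon$.

**Theorem 4.** *There are universal constants $0<c<C<\infty$ such that, for all $k\ge1$ and $0<\tau\le1/6$,*
$$c\,\tau k^{-4}\le\varepsilon_k(\tau)\le C\,\tau k^{-4}.$$

The upper bound uses forecasts of the tail at adaptively placed thresholds, and its constant is large. For $k=1$, Theorem 2 gives an explicit alternative. With $T=d_\lambda$, the statistic $S_\lambda(z,0,y)/(\lambda v)$ satisfies (4) with $\varepsilon=2\tau/(1-2\tau)$.

## 4 Illustration

Ma et al. (2026) report XES at $\tau=0.05$. At that level, Theorem 2(iv) shows that $m-\operatorname{RXES}_\tau$ is at least 90% of $m-\operatorname{XES}_\tau$ for every $F\in\mathcal P$. At $\tau=0.001$, the figure is 99.8%.

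The actual difference can be much smaller. For the uniform law on $[-1,1]$,
$$d_\lambda=\big(\sqrt{1+\lambda}-\sqrt\lambda\big)^2,\qquad \operatorname{RXES}_\tau=\frac{2\log d_\lambda+1-d_\lambda^2}{8\lambda}.$$
At $\tau=0.05$, this gives $\operatorname{RXES}_\tau\approx-0.736$, while $\operatorname{XES}_\tau\approx-0.741$. We report no simulation or data analysis.

## 5 Conclusion

XES is built from elicitable functionals, yet no finite-dimensional report that is identifiable, or continuous and elicitable, determines it. Among expectile mixtures with levels in $(0,1/2]$, finite complexity holds exactly for finitely many atoms plus step-function multiples of $(1-2s)^{-2}$. The simplest atomless example, RXES, is close to XES at small levels and can be tested and scored with explicit formulas.

Two questions are not addressed here. With an unknown mean, we obtain a lexicographic score for RXES but no scalar one. In addition, the test in Algorithm 1 treats the forecasts as given and makes no allowance for estimation error.

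## Appendix: Proofs

### A.1 Proof of Theorem 1

We combine (2) with the Borsuk–Ulam theorem, which states that a continuous map $S^n\to\mathbb R^n$ agrees at some pair of antipodal points. This use of the theorem follows the theory of continuous widths (DeVore et al., 1989). The sign map below comes from the proof of the Hobby–Rice theorem by Pinkus (1976).

Since $\tau\le1/6$, we have $\lambda\le1/4$ and $\tau\le\lambda\le3\tau/2$. Let $F_0$ have density $6\lambda|y|^{-4}$ on $(-\infty,-1)$, with its remaining mass $1-2\lambda$ at the point $3\lambda/(1-2\lambda)$. Then $F_0\in\mathcal P_0$ and $r_{F_0}(z)=\lambda z^{-3}$ for $z\ge1$.

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$ and $|\chi''|\le3/8$. Let $M=2(k+1)$, and for $t\in[-1,1]^M$ put
$$g_t(z)=\lambda M^{-2}\sum_{i=1}^Mt_i\,\chi\big(M(z-1)-i+1\big).$$
Let $F_t$ be obtained from $F_0$ by adding $g_t''(-y)$ to the density. The density of $F_0$ is at least $3\lambda/8$ on $(-2,-1)$, so $F_t$ is nonnegative. Integration by parts shows that $F_t\in\mathcal P_0$ and $r_{F_t}(z)=r_{F_0}(z)+g_t(z)/z$. In particular $r_{F_t}(1)=\lambda$, and (2) gives
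$$\tau R(F_t)=\tau+\int_1^\infty\omega(r_{F_t}(z))\,dz .$$
Since $\omega(l)\le l$, we have $R(F_0)\le1+\lambda/(2\tau)\le2$. On $[0,1/4]$ we have $\omega''=-4(1+2l)^{-3}\le-1$. Hence
$$\tau\Big[R(F_0)-\frac{R(F_t)+R(F_{-t})}2\Big]\ge\frac12\int_1^2\frac{g_t^2}{z^2}\,dz\ge\frac{\lambda^2\|\chi\|_2^2}{8M^5}\sum_it_i^2. \tag{5}$$

For $x\in S^{k+1}$, split $[0,1]$ into consecutive intervals of lengths $x_1^2,\dots,x_{k+2}^2$. Let $s_x$ equal $\operatorname{sign}x_j$ on the $j$-th interval, and let $t_i(x)$ be the average of $s_x$ over $((i-1)/M,\,i/M)$. The map $x\mapsto t(x)$ is continuous and odd. At most $k+1$ of the $M$ cells contain a sign change, so $\sum_it_i(x)^2\ge M/2$.

The map $x\mapsto(T,R)(F_{t(x)})\in\mathbb R^{k+1}$ is continuous by (C1). It therefore takes the same value at some $x$ and $-x$. Put $F_\pm=F_{\pm t(x)}$, so that $(F_++F_-)/2=F_0$. By (5),
$$R(F_0)-v\ge\frac{\tau\|\chi\|_2^2}{16M^4}.$$
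Since $v\le2$ and $M\le4k$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Because $d\lambda/d\tau=(1-2\tau)^{-2}$, RXES corresponds to $W_\nu(l)=\min(l,\lambda)/\lambda$. By (1),
$$\lambda(m-\operatorname{RXES}_\tau)=I_\lambda:=\int_0^\infty\min\{r_F(z),\lambda\}\,dz=\lambda d_\lambda+\int_{d_\lambda}^\infty r_F(z)\,dz .$$

(i) Direct integration gives $S_\lambda(z,a,y)=\lambda z+\int_z^\infty(a-y-u)_+\,u^{-1}du$. Therefore
$$\operatorname ES_\lambda(z,m,Y)=\lambda z+\int_z^\infty r_F(u)\,du,$$
which is finite because the variance is finite. Its derivative $\lambda-r_F(z)$ is negative for $z<d_\lambda$ and positive for $z>d_\lambda$. The unique minimizer is thus $d_\lambda$, and the minimum is $I_\lambda$. At $z=d_\lambda$, the terms $\lambda z$ and $\operatorname E(D-z)_+$ cancel, which gives the closed form.

(ii) The three equations $\operatorname EV=0$ force, in turn, $a=m$, $z=d_\lambda$ and $v=I_\lambda/\lambda$.

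(iii) For fixed $v$, the expected score is uniquely minimized at $z=d_\lambda$. The resulting value $I_\lambda/(\lambda v)+\log v$ is uniquely minimized at $v=I_\lambda/\lambda$.

(iv) For $0<l\le\lambda$, the ratio of $l/\lambda$ to $\omega(l)/\tau$ equals $(1-2\tau)(1+2l)$, which lies in $[1-2\tau,1]$. For $l\ge\lambda$, both functions $W_\nu$ equal one. Now apply (1). ∎

### A.3 Proof of Theorem 3

**Lemma A.** *Suppose the class contains the laws $F_t=F+\sum_{i=1}^Nt_ih_i$ for all small $t\in\mathbb R^N$, where the $h_i$ are linearly independent signed measures. If $\rho$ is nonconstant on every nontrivial segment of this family near $F$, then its complexity is at least $N$.*

*Proof.* Let $T$ have dimension $k<N$. Under (C1) and (C2), the Borsuk–Ulam theorem gives a small $t\ne0$ with $T(F_t)=T(F_{-t})$, and $T$ is constant on the segment between these laws. Under (C3), the linear map $t\mapsto\operatorname E_{F_t}V(T(F),Y)$ has a nontrivial kernel, and $T$ is constant along it. In either case, $\rho$ is not a function of $T$. ∎

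**Part (i).** Let $F\in\mathcal P_0$ have a smooth density that is positive on the interior of its support, an interval, and suppose $\rho_\nu(F)$ is finite. The uniform law on $[-1,1]$ always qualifies. Then $r=r_F$ is a decreasing diffeomorphism from an interval $J=(0,z_*)$ onto $(0,\infty)$.

For $h\in C_c^\infty(J)$ and small $t$, add $t\,(zh)''$, evaluated at $z=-y$, to the density. This preserves the mass and the mean, and it replaces $r$ by $r+th$. Let $z(t)$ solve $r(z)+th(z)=l$. Implicit differentiation at $t=0$ gives
$$z'(0)=-\frac h{r'},\qquad z''(0)=\frac1{r'}\Big(\frac{h^2}{r'}\Big)',$$
with the right-hand sides evaluated at $d_l$. Put $q(l)=h(d_l)/\sqrt{|r'(d_l)|}$. Then $z''(0)=-(q^2)'(l)$, and $q$ ranges over all of $C_c^\infty(0,\infty)$ as $h$ varies.

By (1), $\rho_\nu$ is a smooth function of $t$ near zero, with second derivative
$$\int(q^2)'\,d\tilde\nu=-\langle W_\nu'',q^2\rangle \tag{6}$$
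at $t=0$. Here $W_\nu''$ is the distributional derivative on $(0,\infty)$.

If $W_\nu''$ had finite support, then $W_\nu$ would be affine on each complementary interval, and $\nu$ would be piecewise linear. So the support is infinite. Given $N$, choose $2N-1$ disjoint open intervals that each meet it.

Each of these intervals carries a test function $\psi$ with $\langle W_\nu'',\psi\rangle\ne0$. Let $\zeta$ be a test function on the same interval that equals one on the support of $\psi$. Since $4\psi=(\zeta+\psi)^2-(\zeta-\psi)^2$, one of the choices $q=\zeta\pm\psi$ makes (6) nonzero. For at least $N$ of the intervals, the resulting values have the same sign.

Let $h_1,\dots,h_N$ be the corresponding perturbations. They are supported in disjoint intervals, so each $d_l$ depends on at most one coordinate of $t$. The Hessian of $\rho_\nu$ at $t=0$ is therefore diagonal and definite. Thus $\rho_\nu$ is strictly convex or strictly concave near zero, and it is nonconstant on every segment there. Lemma A applies for every $N$, on both classes.

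**Upper bounds in (ii) and (iii).** Write $d_j=d_{\lambda_j}$ and $I_j=I_{\lambda_j}$. By (1) and (3),
$$\rho_\nu=m-\sum_jw_jd_j-\sum_j\gamma_jI_j. \tag{7}$$
In case (ii), take $T=(m,d_1,\dots,d_K,\sum_j\gamma_jI_j)$. As in Theorem 2(ii), it is identified by the functions
$$y-a,\qquad (a-y-z_j)_+-\lambda_jz_j\quad(j\le K),\qquad \sum_j\gamma_jS_{\lambda_j}(z_j,a,y)-v .$$
Along a finite mixture, $r_F(z)$ is jointly continuous in the weights and in $z$, and $r_F-\lambda_j$ changes sign strictly at $d_j$. So $d_j$ is continuous. By Theorem 2(i) and dominated convergence, so is $I_j$. This proves (C1).

On $\mathcal P_0$, drop $m$ and use the score
$$\sum_j(A-\gamma_j\arctan v)\,S_{\lambda_j}(z_j,0,y)+\tfrac12\log(1+v^2),\qquad A>\tfrac\pi2\max_j|\gamma_j| .$$
The bounded weight follows the treatment of range value-at-risk by Fissler and Ziegel (2021). For fixed $v$, the expected score is uniquely minimized at $z_j=d_j$. Its derivative in $v$ is then $(v-\sum_j\gamma_jI_j)/(1+v^2)$, so the score elicits the report.

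In case (iii), report the expectiles at the atoms of $\nu$, omitting the mean on $\mathcal P_0$. This report satisfies (C1)–(C3) and is elicited by a sum of asymmetric squared losses.

**Lower bounds in (ii) and (iii).** We construct a family of discrete laws to which Lemma A applies.

Start from the uniform law on $[-1,1]$. Its expectiles $e_1<\dots<e_K$ at the levels $\lambda_j$ divide $(-1,1)$ into $K+1$ open blocks. In each block, replace the law by at least $K+3$ atoms with the same total mass and first moment. This preserves the mean and every $e_j$. Denote the atoms by $x_i$ and their masses by $p_i$.

Keep the atoms and the cut points $e_j$ fixed, and vary $p$ slightly. The quantities
$$m=\sum_ip_ix_i,\qquad B_j=\lambda_j+\sum_{x_i<e_j}p_i,\qquad N_j=\lambda_jm+\sum_{x_i<e_j}p_ix_i$$
are affine in $p$. Together with the total mass, they span the expectations of all blockwise affine functions. They can therefore be varied independently within the simplex.

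The expectile at level $\lambda_j$ equals $N_j/B_j$, so $N_j<0$ near the starting point and $d_j=m-N_j/B_j$. By Theorem 2(i),
$$I_j=\sum_{x_i<e_j}p_i(m-x_i)\log(m-x_i)-B_jd_j\log d_j. \tag{8}$$

Let $G=\{j:\gamma_j\ne0\}$ and $c_i=\sum_{j:\,x_i<e_j}\gamma_j$. We choose mass-preserving directions as follows.

- For $j\in G$, the direction $h_j$ changes only $N_j$ among the $2K+1$ quantities above.
- For $j\notin G$, the direction $h_j$ changes only $B_j$.
- The direction $h_0$ changes only $m$.
- If $G\ne\emptyset$, the block just below $e_{\max G}$ has $c_i\ne0$. The direction $h_*\ne0$ is carried by three atoms of that block and has zero mass and zero first moment.

Move the base point slightly along the $h_j$ with $j\in G$, so that no nonempty subfamily of $(\gamma_jB_jd_j)_{j\in G}$ sums to zero. This property persists in a neighbourhood, and the mean is still zero.

On the family spanned by these directions, $B_j$ is constant and $d_j$ is affine for $j\in G$, while $N_j$ is constant for $j\notin G$. Hence (7) and (8) give
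$$\rho_\nu=\text{affine}+\sum_{j\notin G}\frac{w_jN_j}{B_j}+\sum_{j\in G}\gamma_jB_jd_j\log d_j-\sum_{x_i<e_K}c_ip_i(m-x_i)\log(m-x_i). \tag{9}$$

We use the following fact. Suppose $\sum_aQ_a(t)\log|t-t_a|$ is rational on an interval, where the $Q_a$ are polynomials and the $t_a$ are distinct points outside the interval. Then every $Q_a$ vanishes identically. Indeed, analytic continuation once around $t_a$ adds $2\pi iQ_a$ to the sum and leaves a rational function unchanged.

Assume first that $G\ne\emptyset$ and that $\rho_\nu$ is constant on a segment, parametrized by $t$ near $0$.

1. *The mean is constant on the segment.* Otherwise, the last sum in (9) has at least $K+3$ distinct logarithmic singularities, each with a nonzero polynomial coefficient. At most $K$ of them can coincide with zeros of the $d_j$, which contradicts the fact above. With $m$ constant, the last sum is affine in $t$.

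2. *Each $d_j$ with $j\in G$ is constant.* Otherwise, let $t_0$ be the zero of a nonconstant $d_j$, and let $H\subset G$ index those that vanish at $t_0$. The coefficient of $\log|t-t_0|$ is $(1-t/t_0)\sum_{j\in H}\gamma_jB_jd_j(0)$, which is not identically zero. This is again a contradiction. Hence $N_j$ is constant for $j\in G$.

3. *Each $B_j$ with $j\notin G$ is constant.* For these indices $w_jN_j<0$, so (9) would otherwise be strictly concave in $t$.

4. *The segment is trivial.* By the first three steps, its direction is a multiple of $h_*$. The function $x\mapsto(m-x)\log(m-x)$ is strictly convex, so (9) has nonzero slope along $h_*$.

Lemma A now gives the lower bound $K+2$ on $\mathcal P$. Omitting $h_0$ gives $K+1$ on $\mathcal P_0$.

If $G=\emptyset$, then $\rho_\nu=\nu(\{1/2\})\,m+\sum_jw_jN_j/B_j$. Step 3 shows that every $B_j$ is constant on a segment where $\rho_\nu$ is constant. The directions $h_1,\dots,h_K$ therefore give the bound $K$ on both classes. If $\nu(\{1/2\})>0$, then $m$ must be constant as well, and adding $h_0$ gives $K+1$ on $\mathcal P$. ∎

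### A.4 Proof of Theorem 4

**Lower bound.** Take $F_\pm$ from Theorem 1. The first inequality in (4) holds under both laws with the same report $(T(F_+),v)$, so it also holds under their mixture. By the second condition in (4), the mixture has $R\le(1+\varepsilon)v$. Hence $\varepsilon\ge c\tau k^{-4}$.

**Upper bound.** For $z_0>0$ and a nonnegative square-integrable function $\ell$ on $(z_0,\infty)$, define
$$U(y)=\tau z_0+\int_{z_0}^\infty\frac{2\ell(z)^2+(-y-z)_+/z}{(1+2\ell(z))^2}\,dz\ \ge0 .$$
Under $F\in\mathcal P_0$, the integrand has expectation
$$\omega(\ell)+\omega'(\ell)(r_F-\ell)=\omega(r_F)+\frac{2(r_F-\ell)^2}{(1+2\ell)^2(1+2r_F)} .$$
Comparing with (2), we obtain $\operatorname E_FU\ge\tau R(F)$ for every choice of $z_0$ and $\ell$. If $z_0=d:=d_\lambda(F)$, we also obtain
$$\operatorname E_FU-\tau R(F)\le2\int_d^\infty(r_F-\ell)^2\,dz. \tag{10}$$
It remains to encode a good $\ell$ by finitely many continuous statistics.

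Let $X=D/d$, and define a measure on $(0,1)$ by
$$\Pi(A)=\operatorname E\big[(X-1)\,1\{X>1,\ 1/X\in A\}\big].$$
Its total mass is $\lambda$. For $u\in(0,1]$,
$$p(u):=r_F(d/u)=\operatorname E(uX-1)_+=\int\frac{(u-w)_+}{1-w}\,\Pi(dw),$$
and we set $p(0)=0$. Put $\vartheta(u)=\int_0^u\{w(1-w)\}^{-2/3}dw$ and $B=\vartheta(1)<\infty$. The function
$$H(u)=\frac{\vartheta(u)}B+\frac{\Pi((0,u])}\lambda$$
increases strictly from $0$ to $2$.

Let $n=\lfloor(k+1)/2\rfloor$ and $u_j=\inf\{u:H(u)\ge2j/n\}$ for $j=0,\dots,n$. The report is
$$T(F)=\big(d,\ u_1,\dots,u_{n-1},\ p(u_1),\dots,p(u_{n-1})\big),$$
padded by a constant if $2n-1<k$. Along finite mixtures, $d$ is continuous and $\Pi$ is weakly continuous. Since $H$ is strictly increasing, the $u_j$ are continuous, and hence so are the $p(u_j)$. Thus (C1) holds.

Let $\hat p$ interpolate $p$ linearly at the $u_j$, and set $z_0=d$ and $\ell(z)=\hat p(d/z)$. These are determined by the report, because $p(0)=0$ and $p(1)=\lambda$. On a nonempty cell $(a,b)=(u_{j-1},u_j)$,
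$$\hat p(u)-p(u)=\int_{(a,b)}\frac{(u\wedge w-a)(b-u\vee w)}{(b-a)(1-w)}\,\Pi(dw).$$
Since $(u-a)/u\le(b-a)/b$ and $(b-w)/(1-w)\le(b-a)/(1-a)$, it follows that
$$0\le\frac{\hat p(u)-p(u)}u\le\Pi((a,b))\,\frac{b-a}{b(1-a)} .$$
On the cell we have $w(1-w)\le b(1-a)$, and therefore
$$\int_a^b\frac{(\hat p-p)^2}{u^2}\,du\le\Pi((a,b))^2\frac{(b-a)^3}{\{b(1-a)\}^2}\le\Pi((a,b))^2\,\{\vartheta(b)-\vartheta(a)\}^3 .$$
By the choice of the $u_j$, we have $\Pi((a,b))\le2\lambda/n$ and $\vartheta(b)-\vartheta(a)\le2B/n$. Summing over the cells and substituting $z=d/u$ gives
$$\int_d^\infty(r_F-\ell)^2\,dz\le32B^3\lambda^2\,d\,n^{-4}.$$

Finally, $d\le R(F)$ and $\lambda\le3\tau/2$. So (10) shows that the correct report satisfies
$$\operatorname E_FU\le(1+\varepsilon)\,\tau R(F),\qquad \varepsilon=144B^3\tau n^{-4}.$$
Every report satisfies $\operatorname E_FU\ge\tau R(F)$. Hence $\mathcal E=U/\{(1+\varepsilon)\tau v\}$ satisfies (4). Since $n\ge k/2$, the upper bound follows. ∎
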